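# Finding the top items in data streams under any objective function

Claude

*Autonomous unpublished manuscript*

## Abstract

Charikar, Chen and Farach-Colton asked how to find the items of two data streams with the largest percent change, or with the largest value of another objective that mixes absolute and relative change. For any fixed number of streams, we determine the space needed up to polylogarithmic factors, for every objective function of an item's counts and for every input. Each item has an explicit *price*. Given a bound on the price of the top items, a count sketch with a new decoding rule finds them exactly in two passes, in space nearly linear in that bound. No algorithm with polylogarithmically many passes can use much less space than this price, even one designed for the given input. The lower bound uses no deletions. It assumes that the answer is produced from the final memory contents, and that the algorithm tolerates reordering, removal of non-top items, and renaming within a universe at least quadratic in the stream length.

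*Keywords:* Frequent items; Change detection; Instance optimality; Streaming lower bounds

## 1. Introduction

A search engine that compares today's queries with yesterday's may care more about a rise from 10 to 1000 than about a rise from 1,000,000 to 1,002,000. The count sketch of Charikar, Chen and Farach-Colton [5] finds the largest absolute changes, in space that depends on the distribution of the counts. That paper leaves open the largest percent change, and objectives lying between the two.

Worst-case bounds say little about this question, since even the most frequent item takes linear space to find in the worst case. The useful question is the one that [5] studies for frequencies: how much space does a *given* distribution of counts require? We answer it for all objectives at once.

Let $S_1,\dots,S_d$ be insertion-only streams of total length at most $n$, where $n\ge2$, over a universe of $U\ge100n^2$ names. A pass reads $S_1$, then $S_2$, and so on. The *count vector* $x_q\in\mathbb N^d$ records how often the name $q$ occurs in each stream. We call $q$ an *item* if $x_q\neq0$. An *objective* is any function $\varphi:\mathbb N^d\to\mathbb R$, given by a comparison oracle. An item is a *top item* if fewer than $k$ items have a strictly larger score $\varphi(x_q)$. We study two problems.

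**Top$(\varphi,k)$**

*Given:* Streams $S_1,\dots,S_d$.
*Output:* The top items and their count vectors.

**CandidateTop$(\varphi,k)$**

*Given:* Streams $S_1,\dots,S_d$.
*Output:* A list of at most $n$ names that includes every top item.

In both, the output is computed from the final memory contents.

Write $\|y\|$ for the distance from a real number $y$ to the nearest integer. For a nonzero $a\in\mathbb N^d$, define

$$E_x(\theta)=\sum_q\|\theta\cdot x_q\|^2,\qquad H_x(a)=\min\{E_x(\theta):\ \theta\in\mathbb R^d,\ \|\theta\cdot a\|\ge\tfrac14\}.\tag{1}$$

The *price* of an item $q$ is $H_x(x_q)$. For a set $K$ of items, $H_x(K)$ is the largest price in $K$. Whenever $w\cdot a\ne0$, the choice $\theta=w/(2w\cdot a)$ gives

$$H_x(a)\le\frac14\sum_q\min\Big(1,\frac{(w\cdot x_q)^2}{(w\cdot a)^2}\Big).\tag{2}$$

With $d=1$, this bounds the price of the $k$ most frequent items by $k+\sum_{j>k}n_j^2/n_k^2$, where $n_j$ is the $j$th largest frequency. That is the quantity in [5]. With $w=(-1,1)$ it gives the corresponding bound for absolute change.

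The price can be far smaller. Suppose that $m$ items have counts $(j,2j)$, $j=1,\dots,m$, and one has counts $(1,3)$. The last item has the largest percent change. The choice $w=(-1,1)$ gives a bound of order $m$, whereas $w=(-2,1)$ shows that its price is at most $1/4$.

Let $K$ be the set of top items. A *variant* of $x$ is an input obtained by removing some items outside $K$, renaming the remaining items injectively, and ordering each stream arbitrarily. Our main result is that, for every $x$, $\varphi$ and $k$, the space needed to solve Top on all variants of $x$ is

$$\tilde\Theta\big(H_x(K)\big).$$

This holds for two passes and for any larger polylogarithmic number of passes. For CandidateTop it holds for one pass as well. Throughout, a tilde hides factors polynomial in $d$ and $\log U$.

The algorithm needs only an upper bound on $H_x(K)$, and its first pass does not depend on $\varphi$. The lower bound applies even to algorithms that know $x$ up to the choice of variant. Since our sketch is linear, it also follows that allowing deletions changes the space on these inputs by only a polylogarithmic factor.

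Section 2 reviews earlier work. Sections 3 and 4 describe and analyze the algorithm. Section 5 proves the lower bound, which is the main contribution. Section 6 evaluates the price for Zipfian streams and for a family of objectives between absolute and relative change.

## 2. Background

For frequent items, the guarantee of [5] is optimal in the worst case up to logarithmic factors. This follows from lower bounds for multiparty set disjointness [2,7,11]. The logarithmic factors in the upper bound were improved in [3].

Cormode and Muthukrishnan [6] give one-pass algorithms for large absolute, relative and variational differences, which they call deltoids. Guha, Indyk and McGregor [8] show that distances which depend substantially on more than the differences of the counts cannot be approximated multiplicatively in small space. Neither work determines the space required by a given input.

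The closest earlier lower bound is that of Braverman, Chestnut, Woodruff and Yang [4]. They classify sums $\sum_q g(x_q)$ for all functions $g$ of one variable except the "nearly periodic" ones. To study the exceptions, they consider detecting one special frequency when all other frequencies come from a fixed set. They prove a bound of $\Omega(m/L^2)$ for $m$ coordinates, where $L$ is the length of the shortest integer combination of permitted frequencies that equals the special one. Our lower bound also starts from short integer combinations. Their problem allows negative frequencies, and each permitted value may occur arbitrarily often. We have only insertions and only the given items, whose count vectors may all be different.

Averaging cosines of sketch counters goes back at least to Kane, Nelson and Woodruff [13]. Wang [18] uses such averages to estimate the sums $\sum_q(1-\cos\gamma x_q)$, which are comparable to $E_x$, and thereby handles many nearly periodic functions. Our decoder applies this idea to individual items.

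Li, Nguyen and Woodruff [14] show that algorithms for very long streams with deletions can be replaced by linear sketches. Kallaugher and Price [12] show that this fails for restricted streams, so such reductions do not give insertion-only lower bounds. Our notion of optimality resembles the order-oblivious instance optimality of [1], with renaming and removal of items added.

Several of our tools are borrowed. Dissociated sets are standard in additive combinatorics [17], and we peel them off as Nagamochi and Ibaraki [15] peel off spanning forests. The Fourier estimate in Lemma 4 is in the style of Halász [9]. Lemma 5 is due to Jayram [11], and Lemma 6 uses the information method of [2].

## 3. The algorithm

### 3.1. Intuition

A count sketch bucket holds the count vector of an item, up to sign, plus a randomly signed sum of other count vectors. The decoder of [5] asks whether the result is large. We instead map the bucket to the circle by $v\mapsto\theta\cdot v\bmod1$.

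If there are many more than $E_x(\theta)$ buckets, a typical bucket lands near zero. An item with $\|\theta\cdot x_q\|\ge1/4$ then stands out, however small its counts are. The useful $\theta$ depends on the input, but the sketch does not depend on $\theta$. So we can try every $\theta$ in a grid after the pass is over.

The danger is that different values of $\theta$ might single out different items, making the list too long. We show that together they single out only polylogarithmically more items than there are buckets.

### 3.2. The sketch and its decoder

Let $b\ge4$ be a power of two. For $i=1,\dots,t$, choose independent hash functions $h_i:[U]\to[b]$ and $\sigma_i:[U]\to\{\pm1\}$. For now they are fully random. Maintain the vector counters

$$C_i[j]=\sum_{q:\,h_i(q)=j}\sigma_i(q)\,x_q\pmod{10n}.$$

Let $\Theta$ be the set of points of $[0,1)^d$ whose coordinates are multiples of $1/(10n)$. For $\theta\in\Theta$ and a name $q$, put

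$$N(\theta)=\frac1t\sum_i\cos(2\pi\theta\cdot C_i[1]),\qquad N_q(\theta)=\frac1t\sum_i\cos(2\pi\theta\cdot C_i[h_i(q)]).$$

Call $\theta$ *quiet* if $N(\theta)\ge0.9$. The algorithm has three steps.

1. In the first pass, compute the counters.
2. List each name $q$ such that $N_q(\theta)\le1/2$ for some quiet $\theta$.
3. In the second pass, count the listed names exactly and report the top items among them.

Step 2 takes time polynomial in $U$ when $d$ is fixed.

## 4. Analysis

We will often use the inequalities

$$8\|y\|^2\le1-\cos2\pi y\le20\|y\|^2.\tag{3}$$

Put $r=\lceil d\log_2(n+1)\rceil$. A set of items is *dissociated* if its subsets have distinct sums of count vectors. A *signed sum* over a set of items is a combination of their count vectors with coefficients in $\{-1,0,1\}$.

**Lemma 1.** *A dissociated set has at most $r$ items. If $D$ is a maximal dissociated subset of a set $P$ of items, then the count vector of every item of $P$ is a signed sum over $D$.*

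**Proof.** All subset sums lie in $\{0,\dots,n\}^d$, which gives the first claim. If $q\in P\setminus D$, then two different subsets of $D\cup\{q\}$ have the same sum. Exactly one of them contains $q$, because $D$ is dissociated. Solve for $x_q$. □

Call a vector $a$ *covered* if $\|\theta\cdot a\|\ge1/5$ for some quiet $\theta$.

**Lemma 2.** *Suppose that every $N(\theta)$ and $N_q(\theta)$ is within $0.01$ of its expectation under fully random hashing. Then:*

(a) *every nonzero $a\in\mathbb N^d$ with $|a|_1\le n$ and $H_x(a)\le b/1000$ is covered;*

(b) *every item whose count vector is covered is listed;*

(c) *only items are listed, and at most $r^2b$ of them.*

**Proof.** Let

$$\mu(\theta)=\prod_q\Big(1-\frac{1-\cos(2\pi\theta\cdot x_q)}b\Big),$$

and let $\mu_q(\theta)$ be the same product without the factor for $q$. Thus $0\le\mu\le\mu_q\le1$. By independence,

$$\mathbf E\,N(\theta)=\mu(\theta),\qquad\mathbf E\,N_q(\theta)=\mu_q(\theta)\cos(2\pi\theta\cdot x_q).$$

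By (3), we have $1-20E_x(\theta)/b\le\mu(\theta)\le\exp(-8E_x(\theta)/b)$.

(a) Round a minimizer in (1) to the nearest $\theta\in\Theta$, modulo 1. Its inner product with an integer vector $v$ moves by at most $|v|_1/(20n)$ modulo 1. Therefore

$$\|\theta\cdot a\|\ge\tfrac15,\qquad E_x(\theta)\le2H_x(a)+\tfrac1{200}.\tag{4}$$

So $E_x(\theta)\le b/250$ and $\mu(\theta)\ge0.92$, which makes $\theta$ quiet.

(b) If $\|\theta\cdot x_q\|\ge1/5$, then $N_q(\theta)\le\cos(2\pi/5)+0.01<1/2$.

(c) Suppose $q$ is listed because of $\theta$. Then $\mu(\theta)\ge0.89$, so $E_x(\theta)\le b/64$. Also $\cos(2\pi\theta\cdot x_q)\le0.51/0.89$, so $\|\theta\cdot x_q\|>1/7$. In particular, $q$ is an item.

Starting from the set of all items, remove maximal dissociated sets $D_1,\dots,D_{rb}$ in succession. This process does not depend on $q$ or $\theta$. If $q$ survived it, then Lemma 1 and Cauchy–Schwarz would give, for each $j$,

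$$\frac1{49}<\|\theta\cdot x_q\|^2\le r\sum_{u\in D_j}\|\theta\cdot x_u\|^2.$$

Summing over $j$ would give $rb/49<rE_x(\theta)\le rb/64$, which is false. So every listed item lies in some $D_j$. □

**Theorem 1.** *The algorithm can be implemented in $b\,(d\log(U/\delta))^{O(1)}$ bits, including its randomness. With probability at least $1-\delta$, its first pass yields a list of at most $\min(n,r^2b)$ names containing every item of price at most $b/1000$. If $b\ge1000H_x(K)$, it therefore solves CandidateTop in one pass and Top in two.*

**Proof.** There are $(U+1)(10n)^d$ averages. By Hoeffding's inequality, $t=O(d\log n+\log(U/\delta))$ rows put all of them within $0.005$ of their expectations, with probability $1-\delta$.

To store the hash functions, generate each row from an independent seed of Nisan's generator [16], as in [10]. Fix a name $q$, a bucket $j$ and a residue vector $v$. The events $\{C_i[j]=v\}$ and $\{h_i(q)=j,\ C_i[j]=v\}$ are decided by branching programs of width $W=O((10n)^d)$ that read the hash values once, in order of name. Nisan's generator fools such programs to error $\varepsilon$ with seed length $O(\log U\cdot\log(WUb/\varepsilon))$. Taking $\varepsilon=1/(200b(10n)^d)$ moves each expectation by at most $0.005$. So Lemma 2 applies.

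Finally, in any list containing $K$, the top items of the list are exactly $K$. □

The sketch can also check its own answer. Suppose the list has at least $k$ items, and every nonzero $a$ with $|a|_1\le n$ that scores at least as high as the $k$th best of them is covered. Then Lemma 2(b) shows that no top item was missed.

## 5. A matching lower bound

An algorithm with $s$ bits has $2^s$ memory states. Its transitions may depend on the pass, on the stream being read, and on a free read-only random string. Its output depends on that string and on its last state. A position counter would add only $O(\log n)$ bits.

In this section $K$ is any nonempty set of items, and variants are defined with respect to $K$. Fix $q\in K$ of largest price and put $a=x_q$. Let $y$ be $x$ with the items of $K$ removed. For an algorithm with $p$ passes, put

$$H=H_y(a),\qquad F=pd,\qquad R=(d+1)r+d.$$

A *phase* is one reading of one stream, so there are $F$ phases.

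### 5.1. Intuition

Take one stream with many items of count 8, as many of count 13, and one target of count 1. Since $1=5\cdot8-3\cdot13$, the target's price is linear in the number of items.

A two-party reduction that cuts the stream once cannot show that this input is hard. Let $\psi(i)$ be $i\bmod5$, with the value 3 replaced by 0. If a name occurs $i$ times before the cut and $j$ times after it, then $\psi(i)=\psi(3-j)$ unless it is the target. The two parties hold vectors differing in one coordinate, and can find it with $O(\log U)$ bits.

We argue instead by merging items. Give a common name to five items of count 8 that arrive one after another. As in multiparty disjointness, a small algorithm does not notice. The first 39 occurrences of the merged item look like three merged items of count 13. Removing them should also go unnoticed, and this leaves an item of count 1.

However, we know that the second merge goes unnoticed only when the fortieth occurrence is absent. In the first pass this does not matter, because that occurrence comes last. In later passes the algorithm has already seen it.

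We therefore use a fresh group of items for each phase, and place it *earlier* in the stream than the groups used before. The earlier steps of the argument then guarantee that the algorithm has not reacted to the target by the time it finishes reading the new group.

### 5.2. Expensive vectors are short signed sums

Partition the items of $y$ into *layers* $1,2,\dots$ as follows. To form a layer, remove maximal dissociated sets $D^0,\dots,D^d$ in succession from the remaining items. Then, for $c=1,\dots,d$, remove a remaining item $o_c$ with the largest count in $S_c$. Each layer has at most $R$ items, and only the last can be incomplete.

**Lemma 3.** *Suppose that a layer precedes the layer of an item $u$. Then $y_u$ is a signed sum over the set $D^0$ of the earlier layer. Moreover, that layer has disjoint subsets $A\supseteq\{o_1,\dots,o_d\}$ and $B$ such that*

$$\sum_{i\in A}y_i=y_u+\sum_{i\in B}y_i,$$

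*and $o_c$ occurs in $S_c$ at least as often as $u$ does.*

**Proof.** By Lemma 1, $y_u$ is a signed sum over $D^0$, and $y_{o_c}$ is a signed sum over $D^c$. These sets are disjoint, so $y_u-\sum_cy_{o_c}$ is a signed sum over their union. Let $B$ consist of the items with coefficient $-1$. Let $A$ consist of those with coefficient $+1$, together with the $o_c$. The last claim follows from the choice of $o_c$. □

Thus an item in a deep layer can be expressed in many disjoint ways. We now write $a$ using few deep items.

**Lemma 4.** *Suppose $H\ge72Fr^4R$. Then $a=\sum_{l=1}^L\varepsilon_ly_{u_l}$ for some signs $\varepsilon_l$ and items $u_l$, not necessarily distinct. Moreover, each term $l$ can be assigned $Fk_l$ layers preceding the layer of $u_l$, with $k_l\ge1$ and no layer assigned twice, so that*

$$\sum_l\frac1{k_l}\le\frac{144Fr^5R}H.$$

**Proof.** Choose $j_0\ge1$ with $H/R\le2^{j_0}<2H/R$. Call an item *deep* if its layer number exceeds $2^{j_0}$. Fewer than $2H$ items are not deep, and each contributes at most $1/4$ to $E_y$. So the deep items contribute at least $H/2$ to $E_y(\theta)$ whenever $\|\theta\cdot a\|\ge1/4$.

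Put $\lambda=3r/H\le1/2$. For each deep item $i$, independently let $\xi_i$ be $+1$ or $-1$ with probability $\lambda/2$ each, and $0$ otherwise. The characteristic function of $\sum_i\xi_iy_i$ is

$$\Psi(\theta)=\prod_{i\text{ deep}}\big(1-\lambda(1-\cos(2\pi\theta\cdot y_i))\big)\ge0.$$

By (3), $\Psi(\theta)\le e^{-12r}$ whenever $\|\theta\cdot a\|\ge1/4$.

Let $J=2n+1$. Since $r\ge2$ and $2^r\ge(n+1)^d$, we have $e^{3r}\ge5^r4^r\ge5nJ^d$. The sum $\sum_i\xi_iy_i$ equals $a$ if it is congruent to $a$ modulo $J$. Fourier inversion gives

$$\Pr\Big[\sum_i\xi_iy_i=a\Big]=J^{-d}\sum_{\theta\in\{0,\frac1J,\dots,\frac{J-1}J\}^d}\Psi(\theta)\cos(2\pi\theta\cdot a)\ge\tfrac12J^{-d}.\tag{5}$$

Indeed, the term $\theta=0$ equals 1, the terms with $\|\theta\cdot a\|<1/4$ are nonnegative, and each remaining term is at least $-e^{-12r}$.

For $j\ge j_0$, let *band* $j$ consist of layers $2^j+1,\dots,2^{j+1}$. There are at most $r$ nonempty bands. For each of them, let $B_j$ be the set $D^0$ of layer $2^j$. By Lemma 3, each item $i$ of band $j$ has a representation $y_i=\sum_{u\in B_j}e_{iu}y_u$ with $e_{iu}\in\{-1,0,1\}$. Hence

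$$\sum_i\xi_iy_i=\sum_j\sum_{u\in B_j}m_uy_u,\qquad m_u=\sum_{i\text{ in band }j}\xi_ie_{iu}.$$

Put $\nu_j=R2^j/H\ge1$. For $u\in B_j$, the variable $m_u$ has mean zero and variance at most $3r\nu_j$. Bernstein's inequality gives

$$\Pr\big[|m_u|>6r\sqrt{\nu_j}\big]\le2e^{-3r}.$$

There are at most $n$ such events, so their total probability is less than $J^{-d}/2$. By (5), some outcome has sum $a$ and avoids all of them.

Fix that outcome and take $|m_u|$ terms for each $u$, with the sign of $m_u$. Band $j$ supplies $L_j\le6r^2\sqrt{\nu_j}$ terms, so

$$FL_j\le FL_j^2\le36Fr^4R\,2^j/H\le2^{j-1}.$$

If $L_j>0$, share layers $2^{j-1},\dots,2^j-1$ among these terms, with

$$k_l=\lfloor2^{j-1}/(FL_j)\rfloor\ge2^{j-2}/(FL_j).$$

They contribute at most $4FL_j^2/2^j\le144Fr^4R/H$ to $\sum_l1/k_l$. Summing over the bands proves the lemma. □

### 5.3. The hard streams

Assume the hypothesis of Lemma 4, and write $v_l=y_{u_l}$. We build $F$ *gadgets*. Each gadget receives $k_l$ of the layers assigned to term $l$, called its *slots* for $l$.

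Each slot has sets $A$ and $B$ given by Lemma 3 with $u=u_l$. We use only the items of these two sets. Number the items of each set from 1, giving $o_c$ the number $c$ in $A$.

**Cells.** Each stream is a sequence of *cells*, and within a cell the occurrences are sorted by name. So the input is determined by the number of occurrences of each name in each cell. The stream $S_c$ has the form

$$[\text{fixed cell}]\ \ [\text{block }F]\ \ [\text{block }F-1]\ \cdots\ [\text{block }1]\ \ [\text{tail}].$$

The fixed cell holds the occurrences in $S_c$ of the items of $K\setminus\{q\}$, under fixed distinct names. The tail has $a_c$ cells. Block $f$ belongs to gadget $f$. It has a *grid cell* $(l,i,i')$ for each term $l$ and each $i,i'\in[R]$, followed by $\sum_{l:\varepsilon_l=-1}(v_l)_c$ *line cells*.

Cut the line cells of block $f$ into consecutive segments of lengths $(v_l)_c$, one for each negative term. Separately, take those line cells followed by the tail, and cut them into consecutive segments of lengths $(v_l)_c$, one for each positive term. The lengths fit because $a=\sum_l\varepsilon_lv_l$.

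**Placing the items.** Consider a slot for term $l$ in gadget $f$. In stream $S_c$, the item $o_c$ puts one occurrence in each cell of the segment of $l$. It has enough occurrences by Lemma 3.

The remaining occurrences of $A$-items in $S_c$ are exactly as numerous as those of $B$-items. Match them arbitrarily. If an occurrence of $A$-item $i$ is matched to one of $B$-item $i'$, put both in grid cell $(l,i,i')$.

**Roles.** A gadget has *roles* $(l,A,i)$, of sign $\varepsilon_l$, and $(l,B,i)$, of sign $-\varepsilon_l$, for $i\in[R]$. Each slot for $l$ has at most one item in each of these roles, and the item takes the sign of its role.

The role $(l,A,i)$ *owns* the gadget's grid cells $(l,i,\cdot)$ in every stream. If $i\le d$, it also owns the segment of $l$ in $S_i$. The role $(l,B,i')$ owns the grid cells $(l,\cdot,i')$. For each gadget, the following hold.

- Every item occurs only in cells owned by its role.
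- Each cell has at most one owner of each sign.
- Negative roles own only cells in the gadget's blocks.
- In each stream, the cells of a role form at most $R+2\le2R$ intervals.

**The distribution.** In each gadget, choose one slot for each term, uniformly and independently. The items of the chosen slots are absent. Every other item of the gadget is present independently with probability $\eta=1/(2R)$, under an independent uniform name. We call these choices the *randomness of the gadget*. Items of $y$ used by no gadget are absent.

Choose one more uniform name $z$. We compare several *worlds*, which differ in the occurrences added under the name $z$.

- In world $0$, nothing is added.
- In world $a$, one occurrence is added in each tail cell.
- In world $+f$, all positive items of the chosen slots of gadget $f$ are added.
- In world $-f$, all negative items of those slots are added.

In every cell of block $f$, the positive and negative items of the chosen slots have equally many occurrences. In each tail cell the positive items have one occurrence and the negative items have none. Therefore

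$$\text{world }+f\text{ is world }-f\text{ with one more occurrence of }z\text{ in each tail cell.}\tag{6}$$

### 5.4. Merging goes unnoticed

For distributions $P$ and $Q$, let $D(P,Q)=\sum_\tau(\sqrt{P(\tau)}-\sqrt{Q(\tau)})^2$. We use three standard facts. The function $D$ is jointly convex, it is at most the Kullback–Leibler divergence in nats, and total variation distance is at most $\sqrt D$.

**Lemma 5** (Jayram [11]). *Let the distributions $P_S$ be indexed by the subsets of a finite set $I$. Suppose $P_SP_{S'}=P_\emptyset P_{S\cup S'}$ pointwise whenever $S$ and $S'$ are disjoint. Then*

$$D(P_\emptyset,P_I)\le4\sum_{\pi\in I}D(P_\emptyset,P_{\{\pi\}}).$$

**Proof.** Add elements that have no effect until $|I|$ is a power of two. Put $G(S)=D(P_\emptyset,P_S)$. By hypothesis, $D(P_S,P_{S'})=G(S\cup S')$ for disjoint sets. Since $D$ is a squared Euclidean distance, every partition $S_1,\dots,S_m$ of $I$ satisfies

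$$\sum_{i<j}G(S_i\cup S_j)\le m\sum_iG(S_i).$$

A random perfect matching contains each pair with probability $1/(m-1)$. So the parts can be merged in pairs while multiplying $\sum_iG(S_i)$ by at most $m/(m-1)$. Start from singletons, and use $\frac21\cdot\frac43\cdot\frac87\cdots<4$. □

Fix a gadget $f$ and a sign. For the rest of this subsection, roles and owners are those of this gadget and this sign, unless stated otherwise. Let $X$ consist of

- the algorithm's random string and the name $z$;
- the randomness of all other gadgets;
- the chosen slots of gadget $f$;
- the presence and names of the items of gadget $f$ of the opposite sign.

Cut each of the first $f$ phases into maximal *runs* of cells with the same owner or with no owner. Let $\Pi$ list the memory state after each run.

For a set $S$ of roles, start from world $0$ and add, under the name $z$, the items of the chosen slots whose roles lie in $S$. Let $P_S$ be the resulting law of $\Pi$ given $X$. Given $X$, different roles have independent items, and the contents of the unowned runs are fixed. Hence

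$$P_S(\tau)=g(\tau)\prod_{\pi\in S}g_\pi^1(\tau)\prod_{\pi\notin S}g_\pi^0(\tau).\tag{7}$$

Here $g(\tau)\in\{0,1\}$ records whether $\tau$ is consistent with the unowned runs. The factor $g_\pi^1(\tau)$ is the probability that every run of $\pi$ takes the state recorded before it to the state recorded after it, when the chosen item of $\pi$ is added. The factor $g_\pi^0(\tau)$ is the same probability without that item.

**Lemma 6.** *The law of $(X,\Pi)$ in world $0$ and its law in world $+f$ or $-f$, according to the sign, are at total variation distance at most*

$$\omega=96FR^2\sqrt{r^5s/H}.$$

**Proof.** Fix a role $\pi$ belonging to term $l$. We first show that

$$\mathbf E_X\,D(P_\emptyset,P_{\{\pi\}})\le16R^2Fs/k_l.\tag{8}$$

Consider a reference experiment, which is world $0$ except that no slot for $l$ in gadget $f$ is chosen. For each such slot $\kappa$ with an item in role $\pi$, let $Z_\kappa$ be the name of that item, or $\bot$ if it is absent. Let $Y$ be all the other randomness, excluding $z$.

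Given $Y$, the sequence $\Pi$ is determined by the states after the at most $2RF$ runs of $\pi$. The $Z_\kappa$ are independent given $Y$. Therefore

$$\sum_\kappa I(Z_\kappa;\Pi\mid Y)\le2RFs.\tag{9}$$

Fix $\kappa$ and a value of $Y$. Let $Q_\bot$ and $Q_z$ be the laws of $\Pi$ given $Z_\kappa=\bot$ and $Z_\kappa=z$, and let $Q$ be its law without this conditioning. The mutual information for this value of $Y$ is at least

$$(1-\eta)D(Q_\bot,Q)+\eta\,\mathbf E_zD(Q_z,Q)\ge\frac\eta2\,\mathbf E_zD(Q_\bot,Q_z).$$

Let $\mathcal E_\kappa$ be the event that all other items of slot $\kappa$, of either sign, are absent. It depends only on $Y$ and has probability at least $1-R\eta=1/2$. Thus

$$\mathbf E_{Y,z}\big[D(Q_\bot,Q_z)\mid\mathcal E_\kappa\big]\le8R\,I(Z_\kappa;\Pi\mid Y).$$

Conditioned on $\mathcal E_\kappa$, the settings $Z_\kappa=\bot$ and $Z_\kappa=z$ are exactly the experiments $S=\emptyset$ and $S=\{\pi\}$ in which $\kappa$ is the chosen slot. Moreover, $X$ is a function of $(Y,z,\kappa)$. By convexity, conditioning only on $X$ cannot increase the expected value of $D$. A chosen slot with no item in role $\pi$ contributes zero. Averaging over the $k_l$ slots and using (9) gives (8).

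Each term has $R$ roles of the given sign. By (7) we may apply Lemma 5, and then Lemma 4 gives

$$\mathbf E_X\,D(P_\emptyset,P_{\text{all roles}})\le64R^3Fs\sum_l\frac1{k_l}\le\omega^2.$$

Since $X$ has the same law in both worlds, the lemma follows. □

### 5.5. Hiding the target, one phase at a time

Let $M_j$ be the memory state after phase $j$, with $M_0$ the initial state. For $0\le f\le F$, define

$$\Omega_f=\big(\text{random string},\ z,\ \text{randomness of gadgets }f+1,\dots,F,\ M_0,\dots,M_f\big).$$

**Lemma 7.** *The laws of $\Omega_f$ in worlds $0$ and $a$ are at total variation distance at most $2f\omega$.*

**Proof.** For $f=0$ the laws are equal. Suppose the claim holds for $f-1$. For either sign, $\Omega_f$ is a function of the pair $(X,\Pi)$ defined for gadget $f$. Lemma 6 with the positive sign shows that the laws of $\Omega_f$ in worlds $0$ and $+f$ are within $\omega$. It remains to compare worlds $a$ and $+f$.

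Take $(X,\Pi)$ for the negative sign, and put

$$\rho=\prod_\pi g_\pi^1(\Pi)\Big/\prod_\pi g_\pi^0(\Pi).$$

By (7), $\rho$ is the likelihood ratio of world $-f$ to world $0$. Tail cells have no negative owner, so adding $z$ to them changes only the factor $g$ in (7). By (6), the same $\rho$ is therefore the likelihood ratio of world $+f$ to world $a$. Its denominator is almost surely positive in worlds $0$ and $a$. For the laws of $(X,\Pi)$, this gives

$$\mathrm{TV}(0,-f)=\mathbf E_0(1-\rho)_+,\qquad\mathrm{TV}(a,+f)=\mathbf E_a(1-\rho)_+.\tag{10}$$

We claim that $\rho$ is the same function of $\Omega_{f-1}$ in worlds $0$ and $a$. The negative runs lie inside block $f$. So $\rho$ depends only on the random string, on $z$, on the randomness of gadget $f$, and on the states at the start of and within block $f$ in phases $1,\dots,f$.

Consider a phase $j\le f$. The algorithm starts from $M_{j-1}$, which is part of $\Omega_{f-1}$. Up to the end of block $f$, it reads only the fixed cell and blocks $F,\dots,f$. In both worlds $0$ and $a$, their contents are the same function of the randomness of gadgets $f,\dots,F$, which is also part of $\Omega_{f-1}$. This proves the claim.

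Since $0\le(1-\rho)_+\le1$, the induction hypothesis, (10) and Lemma 6 give

$$\mathrm{TV}(a,+f)\le\mathrm{TV}(0,-f)+2(f-1)\omega\le(2f-1)\omega.$$

Adding the distance $\omega$ between worlds $+f$ and $0$ completes the induction. □

**Theorem 2.** *Let $K$ be a nonempty set of items of $x$, and let $U\ge100n^2$. Suppose that on every variant of $x$, with probability at least $2/3$, a $p$-pass algorithm with $s$ bits outputs a list of at most $n$ names containing all items of $K$. Then*

$$s=\Omega\left(\frac{H_x(K)}{p^4d^{17}\log^9n}\right).$$

**Proof.** First keep only the items of $K$, and give them random distinct names. For a fixed random string there are at most $2^s$ outputs. Each is correct with probability at most $(n/U)^{|K|}\le200^{-|K|}$. Hence $s\ge|K|\ge1$.

We may therefore assume $|K|\le H_x(K)$. Then $H\ge H_x(K)-|K|/4\ge\frac34H_x(K)$. We may also assume $H\ge72Fr^4R$, since otherwise the bound follows from $s\ge1$.

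Consider the event that the output has at most $n$ names and contains $z$. In world $0$, the name $z$ is independent of the output, so the event has probability at most $n/U\le0.01$.

In world $a$, the names are distinct with probability at least $1-n^2/(2U)\ge0.995$. When they are, the input is a variant of $x$ in which $q$ is named $z$. So the event has probability at least $0.66$.

The event is determined by $\Omega_F$. Lemma 7 gives $2F\omega\ge0.65$, and so $s=\Omega(H/(F^4R^4r^5))$. Substitute $F=pd$, $r=O(d\log n)$ and $R=O(d^2\log n)$. □

Removing non-top items does not change the set of top items and does not raise any price. Theorems 1 and 2 therefore combine into our main result.

**Theorem 3.** *Let $U\ge100n^2$. For any nonempty input $x$, objective $\varphi$ and integer $k\ge1$, let $K$ be the set of top items. For $2\le p\le(d\log U)^{O(1)}$, the least space in which a $p$-pass algorithm solves Top$(\varphi,k)$ on every variant of $x$, with probability $2/3$, is $\tilde\Theta(H_x(K))$. The same holds for CandidateTop$(\varphi,k)$, where $p=1$ is also allowed.*

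## 6. Evaluating the price

In this section $d=2$, and the number of passes is polylogarithmic.

### 6.1. Analysis for Zipfian distributions

Suppose that $m$ background items have unchanged popularity, so that the two counts of item $j$ are independent Poisson variables of mean $\lambda_j$. Different items are independent, and $\sum_j\lambda_j=n/8$. We add one target with count vector $a$, where $|a|_1\le n/2$. For an integer $1\le\Delta\le n/2$, put

$$V=\sum_{j=1}^m\min(1,\lambda_j/\Delta^2).$$

**Corollary 1.** *With probability $1-O(1/n)$, every target with $|a_2-a_1|\ge\Delta$ has price $\tilde O(1+V)$, and the target $(0,\Delta)$ has price $\tilde\Omega(1+V)$.*

**Proof.** The background has length at most $n/2$, except with probability $e^{-\Omega(n)}$. By (2) with $w=(-1,1)$, every such target has price at most

$$1+\sum_j\min\big(1,(x_{j2}-x_{j1})^2/\Delta^2\big).$$

The sum has independent terms in $[0,1]$ and mean at most $2V$. A Chernoff bound shows that it is $O(V+\log n)$ with the required probability.

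Every price is at least $1/16$, so for the lower bound we may assume that $V$ exceeds a large constant times $\log n$. Let $a=(0,\Delta)$, and fix $\theta\in\Theta$ with $\|\theta\cdot a\|\ge1/5$. Then $\|\theta_2\|\ge1/(5\Delta)$. The Poisson characteristic function and (3) give

$$20\,\mathbf E\|\theta\cdot x_j\|^2\ge1-\big|\mathbf E\,e^{2\pi i\theta\cdot x_j}\big|\ge1-e^{-8\lambda_j/(25\Delta^2)}.$$

So $E_x(\theta)=\Omega(V)$, except with probability $e^{-\Omega(V)}$. Take a union bound over the $100n^2$ points of $\Theta$, and apply (4). □

Now let $\lambda_j$ be proportional to $j^{-z}$, for a fixed Zipf parameter $z\ge0$. Summing shows that $1+V$ is $\tilde\Theta(1+\min(m,n/\Delta^2))$ for $z\le1$, and $\tilde\Theta(1+\min(m,(n/\Delta^2)^{1/z}))$ for $z>1$.

Each rule in Table 1 forces $|a_2-a_1|\ge\Delta$ and is satisfied by $(0,\Delta)$. By Theorems 1 and 2, the table gives the optimal space for listing a target that satisfies the rule.

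**Table 1.** Optimal space against a Zipfian background, up to polylogarithmic factors. Entries are clipped to $[1,m]$, and $\Delta$ is assumed to be an integer in $[1,n/2]$.

| Rule | $\Delta$ | $z\le1$ | $z>1$ |
|---|---|---|---|
| Absolute change: $\lvert a_2-a_1\rvert\ge\tau$ | $\tau$ | $n/\tau^2$ | $(n/\tau^2)^{1/z}$ |
| Smoothed percent change: $\frac{a_2+\beta}{a_1+\beta}\ge1+\tau$ | $\tau\beta$ | $n/(\tau\beta)^2$ | $(n/(\tau\beta)^2)^{1/z}$ |
| Standardized change: $\frac{\lvert a_2-a_1\rvert}{\sqrt{a_1+a_2}}\ge\tau$ | $\tau^2$ | $n/\tau^4$ | $(n/\tau^4)^{1/z}$ |

### 6.2. Balancing absolute and relative change

The objectives

$$\varphi_\alpha(v)=\frac{|v_2-v_1|}{(v_1+v_2)^\alpha},\qquad0\le\alpha\le1,$$

run from absolute to relative change. Put $\gamma=1/\max(\alpha,(1-\alpha)/2)$.

**Corollary 2.** *Let $c\ge2$. Suppose one item is promised to have a positive $\varphi_\alpha$ score that is at least $c$ times every other score. With two or more passes, the worst-case space needed to find it is $\tilde\Theta(1+n/c^\gamma)$.*

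**Proof.** Let the top item have absolute change $\Delta$, so that its score is at most $\Delta^{1-\alpha}$. Consider another item with total count $T$ and absolute change $\Delta'\ge1$. Put $u=\min(1,\Delta'/\Delta)$. The promise gives

$$c\le T^\alpha\Delta^{1-\alpha}/\Delta'\le T^\alpha u^{-(1-\alpha)}\le(T/u^2)^{1/\gamma}.$$

Hence $u^2\le T/c^\gamma$. By (2) with $w=(-1,1)$, the price of the top item is at most $1+n/c^\gamma$, and Theorem 1 applies.

For the lower bound we may assume $n\ge100c^\gamma$. If $\alpha\le1/3$, take a target $(0,\Delta)$ with $\Delta=\lceil c^{1/(1-\alpha)}\rceil$, and $\lfloor n/2\rfloor$ items with counts $(0,1)$. Any $\theta$ allowed in (1) has $\|\theta_2\|\ge1/(4\Delta)$. So the price is $\Omega(n/\Delta^2)=\Omega(n/c^\gamma)$.

If $\alpha>1/3$, take the target $(0,1)$ and put $T=\lceil c^{1/\alpha}\rceil$. Add $\lfloor(n-1)/(4T+1)\rfloor$ pairs of items with counts $(T,T)$ and $(T,T+1)$. When $\|\theta_2\|\ge1/4$, each pair contributes at least $1/32$ to $E_x(\theta)$. Again the price is $\Omega(n/c^\gamma)$.

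All variants of these inputs satisfy the promise, so Theorem 2 applies. □

The cost is thus not monotone in $\alpha$. It is $n/c^2$ for absolute change and $n/c$ for relative change. The cheapest objective in the family divides the change by the cube root of the total count, and costs $n/c^3$.

## 7. Conclusions

An objective function affects the space needed only through the items it selects. Each item has a price, and one count sketch lists every item whose price it can afford. On the variants of any input, neither knowledge of the distribution, nor the absence of deletions, nor polylogarithmically many extra passes saves more than a polylogarithmic factor.

We have not optimized that factor, and we do not expect the dependence $p^4$ in Theorem 2 to be tight. Our decoder also examines every name and every point of $\Theta$. It remains open whether the same list can be produced in time polynomial in the size of the sketch.

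## References

[1] P. Afshani, J. Barbay, T.M. Chan, Instance-optimal geometric algorithms, J. ACM 64 (2017).

[2] Z. Bar-Yossef, T.S. Jayram, R. Kumar, D. Sivakumar, An information statistics approach to data stream and communication complexity, J. Comput. System Sci. 68 (2004) 702–732.

[3] V. Braverman, S.R. Chestnut, N. Ivkin, J. Nelson, Z. Wang, D.P. Woodruff, BPTree: an $\ell_2$ heavy hitters algorithm using constant memory, in: Proc. PODS, 2017.

[4] V. Braverman, S.R. Chestnut, D.P. Woodruff, L.F. Yang, Streaming space complexity of nearly all functions of one variable on frequency vectors, in: Proc. PODS, 2016. arXiv:1601.07473.

[5] M. Charikar, K. Chen, M. Farach-Colton, Finding frequent items in data streams, Theoret. Comput. Sci. 312 (2004) 3–15.

[6] G. Cormode, S. Muthukrishnan, What's new: finding significant differences in network data streams, IEEE/ACM Trans. Networking 13 (2005) 1219–1232.

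[7] A. Gronemeier, Asymptotically optimal lower bounds on the NIH-multi-party information complexity of the AND-function and disjointness, in: Proc. STACS, 2009.

[8] S. Guha, P. Indyk, A. McGregor, Sketching information divergences, Machine Learning 72 (2008) 5–19.

[9] G. Halász, Estimates for the concentration function of combinatorial number theory and probability, Period. Math. Hungar. 8 (1977) 197–211.

[10] P. Indyk, Stable distributions, pseudorandom generators, embeddings, and data stream computation, J. ACM 53 (2006) 307–323.

[11] T.S. Jayram, Hellinger strikes back: a note on the multi-party information complexity of AND, in: Proc. APPROX-RANDOM, 2009.

[12] J. Kallaugher, E. Price, Separations and equivalences between turnstile streaming and linear sketching, in: Proc. STOC, 2020.

[13] D.M. Kane, J. Nelson, D.P. Woodruff, On the exact space complexity of sketching and streaming small norms, in: Proc. SODA, 2010.

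[14] Y. Li, H.L. Nguyen, D.P. Woodruff, Turnstile streaming algorithms might as well be linear sketches, in: Proc. STOC, 2014.

[15] H. Nagamochi, T. Ibaraki, A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph, Algorithmica 7 (1992) 583–596.

[16] N. Nisan, Pseudorandom generators for space-bounded computation, Combinatorica 12 (1992) 449–461.

[17] T. Tao, V. Vu, Additive Combinatorics, Cambridge University Press, 2006.

[18] D. Wang, Harmonic decomposition in data sketches, arXiv:2403.15366.
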